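\documentclass[aip,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}

\begin{document}
\title{Hidden velocity jumps: multi-timestep Langevin dynamics with no splitting error and an optimal number of force evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-timestep, random batch and velocity jump integrators save evaluations of the slow forces at the price of resonances, heating or perturbed dynamics. We prove that, for Langevin dynamics, this price can be avoided altogether. We construct an integrator in which the jumps act on hidden velocities that feed the thermostat. Its trajectories have exactly the same law as those of a single-timestep scheme that evaluates every force at every step. Each slow force is nevertheless evaluated at a finite mean rate, given by an explicit formula in the amplitudes of the slow forces and the speeds at which they vary. The formula involves neither the time-step nor the stiffness of the fast forces. For every list of amplitudes and Lipschitz constants, the total rate is optimal in the worst case up to a universal factor, even among algorithms that are allowed a constant error in total variation. The construction also applies to the reciprocal part of the Ewald sum.
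\end{abstract}
\maketitle

\section{Introduction}

Much of the cost of a molecular dynamics (MD) simulation goes to forces that hardly change from one step to the next. Multi-timestep methods \cite{RESPA} evaluate them less often, but their outer time-step is limited by resonances with the fastest vibrations \cite{BS,MIS}. Mollified impulses \cite{GSS}, colored noise \cite{GLE} and isokinetic constraints \cite{isokin} push this limit by modifying the forces or the dynamics. Random batch methods \cite{RBM} sample the interactions instead, which heats the system. Subtracting the estimated sampling variance from the thermostat noise reduces this error without cancelling it \cite{XZZ}.

Monmarch\'e, Weisman, Lagard\`ere and Piquemal \cite{BOUNCE} proposed to replace the slow forces by velocity jumps. In their BOUNCE integrator, each pair interaction is evaluated at its own random times, and the underlying process preserves the canonical measure. Its trajectories, however, are not Langevin trajectories. Softer jumps \cite{MRZ,JUMP} recover the Langevin dynamics only in the limit of an infinite jump rate. Two questions are thus left open. Must the saved evaluations be paid for with an error? And what is the optimal time-step for each force?

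Existing exact methods do not answer them. Speculative sampling \cite{LSD} preserves the law of the trajectory, but it evaluates the expensive force at every step, in parallel. Rejection sampling on path space \cite{BR,BJL} can simulate a diffusion from finitely many evaluations, and related methods work with noisy gradients \cite{CCDR}. The closest result to ours is due to Chen, Chewi, Rakhlin and Zhang \cite{CCRZ}, who apply path-space rejection to the Langevin diffusion. They accept or reject the motion of the whole system, over windows whose length is of order $N^{-1/3}$ for $N$ atoms with Lipschitz forces, and each query is a full gradient.

This paper answers both questions. We let the jumps act on hidden Gaussian velocities, from which the thermostat draws its noise. The physical momenta never jump, and the trajectory has \emph{exactly} the law of the single-timestep scheme (Theorem~\ref{thm-exact}), whatever the fast forces are. To state the cost, measure forces in units of the amplitude of the thermostat noise. Suppose that the $k^{th}$ slow force acting on a given atom is bounded by $a_k$ and varies at mean speed at most $\ell_k$ along the trajectory. Let $\alpha>0$ be the unique solution of
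\begin{equation}\label{eq-alpha}
\alpha=\sum_k\eps_k,\qquad \eps_k=\min\Big(a_k,\sqrt{\ell_k/\alpha}\Big),
\end{equation}
and set
\begin{equation}\label{eq-R}
r_k=\alpha\eps_k+\sqrt{\eps_k\ell_k},\qquad R=\sum_k r_k=\alpha^2+\sum_k\sqrt{\eps_k\ell_k}.
\end{equation}
Then the $k^{th}$ force is evaluated at most $41r_k$ times per unit time on average, for any time-step (Theorem~\ref{thm-cost}). Conversely, in the worst case over forces with these bounds, any algorithm needs $cR$ evaluations per unit time, where $c>0$ is universal (Theorem~\ref{thm-lower}). This remains true if a constant error in total variation is allowed, so that over long runs exactness costs only a constant factor.

Several ingredients come from earlier work. The force-by-force thinning is that of BOUNCE and of event-chain methods \cite{BOUNCE,PdW,KK}. Keeping a hidden variable with a prescribed conditional law is the intertwining principle of Rogers and Pitman \cite{RP}, and updating a random perturbation only rarely while keeping its law correct recalls the lazy leader of Kalai and Vempala \cite{KV}. Stored forces are a standard control variate. The first half of the lower bound adapts Bakhvalov's argument for Monte Carlo integration \cite{Bakh}. To our knowledge, the integrator and the sharp rate \eqref{eq-R} are new.

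We first describe the setting and the idea, then define the integrator and prove its exactness. We next choose its parameters, bound its cost and prove the lower bound. Finally, we treat the reciprocal Ewald forces, for which a treatment by jumps was left open in Ref.~\onlinecite{BOUNCE}.

\section{Method}

\subsection{Requirements}

Consider $N$ atoms with masses $m_i$, at inverse temperature $\beta$ and friction $\gamma>0$:
\[
\dot q_i=\frac{p_i}{m_i},\qquad
\dot p_i=-F_{i,0}(q)-\sum_{k=1}^{K_i}F_{i,k}(q)-\gamma\frac{p_i}{m_i}+\sigma\dot w_i,\qquad \sigma=\sqrt{2\gamma/\beta}.
\]
The fast forces $F_{i,0}$ are computed at each step, and may be stiff or singular. The slow forces $F_{i,k}\in\R^3$, $k\geqslant1$, are typically the long-range parts of the pair interactions of atom $i$. An \emph{evaluation} is the computation of one slow force at one configuration.

Our \emph{reference scheme} is the symmetric splitting BAOAB \cite{LM} with time-step $\delta$, in which B applies the fast forces, A is the free transport, and O integrates exactly the friction, the noise and the slow forces at fixed $q$. With $c_i=e^{-\gamma\delta/m_i}$ and $s_i^2=m_i(1-c_i^2)/\beta$, the O step is
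\[
p_i\leftarrow c_ip_i-\frac{m_i}{\gamma}(1-c_i)\sum_{k\geqslant1}F_{i,k}(q)+s_iG_i,\qquad G_i\sim\mathcal N(0,I_3).
\]
Let $x_i=\gamma\delta/(2m_i)$ and define the normalized forces
\[
b_{i,k}=-\sqrt{\frac{\tanh x_i}{x_i}}\ \frac{F_{i,k}}{\sigma},
\]
so that $|b_{i,k}|\leqslant|F_{i,k}|/\sigma$. Denote by $q_n$ the configuration at the $n^{th}$ O step, $n\geqslant0$. This step can be written $p_i\leftarrow c_ip_i+s_iX_{i,n}$, where
\begin{equation}\label{eq-ref}
\text{given $\mathcal H_n$, the $X_{i,n}$ are independent, with laws }\mathcal N\Big(\sqrt\delta\sum_{k\geqslant1}b_{i,k}(q_n),I_3\Big).
\end{equation}
Here $\mathcal H_n$ is generated by the initial condition and by $X_0,\dots,X_{n-1}$. The \emph{trajectory} consists of the positions and of the momenta before and after each O step. It determines, and is determined by, the initial condition and the $X_n$. Our task is thus to produce variables $X_n$ that satisfy \eqref{eq-ref}.

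We shall use nothing about the steps A and B. They may be replaced by any measurable maps, including constraints or time-dependent driving. The same framework covers ABOBA, whose block BOB is also a Gaussian step with a mean shifted by the forces.

\subsection{Introduction to hidden jumps}

Take one atom and one slow force $b$. The laws $\mathcal N(\sqrt\delta b,I_3)$ and $\mathcal N(0,I_3)$ are at total variation distance of order $\sqrt\delta|b|$. An exact method without memory must therefore evaluate the force with at least this probability at each step. Its cost per unit time is at least of order $|b|/\sqrt\delta$, which diverges as $\delta\to0$.

Suppose instead that we hold a variable $Z$ with law $\mathcal N\big(b\sqrt{\delta/(1-\rho^2)},I_3\big)$, where $\rho=1-\delta/\tau$ for a fixed time $\tau$. With a fresh standard Gaussian $G$, set
\[
X=\sqrt{1-\rho^2}\,Z+\rho G,\qquad Z'=\rho Z-\sqrt{1-\rho^2}\,G.
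\]
Then $X$ has the required law, and $Z'$ is Gaussian and independent of $X$. We did not need to know $b$. Moreover, the mean of $Z'$ differs from the one needed at the next step by a quantity of order $\delta$, not $\sqrt\delta$. We will restore it exactly by jumps, which occur with probability of order $\delta$ per step. The main difficulty is that, with many forces, the mean of $Z$ is itself unknown, and the jumps may only look at one force at a time.

\section{Theoretical settings}

Each atom has its own hidden variable, and we drop the index $i$ whenever possible.

\subsection{The hidden velocities}

To each force $k\in\{1,\dots,K\}$ we attach a time $\tau_k\geqslant\delta$, the number $\rho_k=1-\delta/\tau_k$ and the square-summable sequence
\[
h_k=\sqrt\delta\,(1,\rho_k,\rho_k^2,\dots).
\]
For all $k,k'$,
\begin{equation}\label{eq-gram}
0<\langle h_k,h_{k'}\rangle=\frac{\delta}{1-\rho_k\rho_{k'}}\leqslant\tau_k.
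\end{equation}
The space $\mathcal V$ spanned by the $h_k$ has dimension $J$, the number of distinct values of $\tau_k$. The hidden variable $Z$ belongs to the Euclidean space $\mathcal V\otimes\R^3$, where $\langle h\otimes u,h'\otimes u'\rangle=\langle h,h'\rangle\,u\cdot u'$. In an orthonormal basis, it is a list of $J$ vectors of $\R^3$, the hidden velocities. We write $\hat h_k=h_k/\|h_k\|$, and we denote by $Z^{(k)}\in\R^3$ the component of $Z$ along $\hat h_k$, that is, $Z^{(k)}\cdot u=\langle Z,\hat h_k\otimes u\rangle$.

Separating the first term of a sequence from the following ones defines a linear isometry
\[
\iota:\mathcal V\to\R\oplus\mathcal V,\qquad \iota h_k=(\sqrt\delta,\rho_kh_k).
\]
Its image has codimension one. Let $\nu$ be a unit vector orthogonal to this image. The \emph{rotation step} is
\begin{itemize}
\item[(R)] Draw $G\sim\mathcal N(0,I_3)$ and set $(\xi,Z')=\iota Z+\nu\otimes G\ \in\R^3\oplus(\mathcal V\otimes\R^3)$.
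\end{itemize}
The map $(Z,G)\mapsto(\xi,Z')$ is orthogonal. Hence, if $Z\sim\mathcal N(\sum_kh_k\otimes u_k,I)$ for some vectors $u_k\in\R^3$, then
\begin{equation}\label{eq-rot}
\xi\sim\mathcal N\Big(\sqrt\delta\sum_ku_k,I_3\Big)\quad\text{and}\quad Z'\sim\mathcal N\Big(\sum_kh_k\otimes\rho_ku_k,I\Big)\quad\text{are independent.}
\end{equation}

\subsection{The jump process}

Let $u_k^-,u_k^+\in\R^3$ be unknown vectors, and let $g_k=u_k^+-u_k^-$. A \emph{call} to $k$ reveals $u_k^-$ and $u_k^+$. We are given numbers $\eps_k>0$ and $D_k\geqslant0$ such that
\[
|u_k^\pm|\leqslant\eps_k,\qquad|g_k|\leqslant D_k.
\]
In this subsection the $\eps_k$ are arbitrary, and $\alpha$ denotes their sum. For $t\in[0,1]$, set
\[
u_k(t)=u_k^-+tg_k,\qquad\theta(t)=\sum_kh_k\otimes u_k(t).
\]
We want to turn a sample of $\mathcal N(\theta(0),I)$ into a sample of $\mathcal N(\theta(1),I)$. Define
\[
\lambda_{k,k'}=\frac{\tau_k\eps_{k'}}{\|h_k\|},\qquad\lambda_k=\sum_{k'}\lambda_{k,k'}=\frac{\tau_k\alpha}{\|h_k\|},
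\]
and write $x_\pm=\max(\pm x,0)$. The \emph{jump step} (J) runs the following piecewise constant process during the fictitious time interval $t\in[0,1]$.
\begin{enumerate}
\item Jumps of type $k$ are proposed at rate $D_k\|h_k\|(\lambda_k+|Z^{(k)}|)$.
\item At a proposal, call $k$. If $g_k=0$, reject it. Otherwise, set $e_k=\hat h_k\otimes g_k/|g_k|$ and $x=\langle Z,e_k\rangle$, and accept it with probability
\[
\frac{|g_k|(\lambda_k+x_-)}{D_k(\lambda_k+|Z^{(k)}|)}.
\]
\item If it is accepted, $Z$ jumps to $Z+Ye_k$. To find $Y$, let a length $y$ increase from $0$, with $t$ frozen, until it is stopped by one of the following independent Poisson clocks. A first clock has rate $(x+y)_+$ and always stops $y$. For each $k'$, another clock has rate $2\lambda_{k,k'}$. When it rings, call $k'$ and stop $y$ with probability
\[
\frac12-\frac{\langle e_k,h_{k'}\otimes u_{k'}(t)\rangle}{2\lambda_{k,k'}}.
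\]
\end{enumerate}
These probabilities lie in $[0,1]$, by $|x|\leqslant|Z^{(k)}|$ and \eqref{eq-gram}. All the clocks have known rates, and the first one ensures that $Y$ is finite.

\begin{thm}\label{thm-jump}
If $Z\sim\mathcal N(\theta(0),I)$, then step (J) terminates almost surely and returns a variable with law $\mathcal N(\theta(1),I)$. The mean number of calls to $k$ is at most
\begin{equation}\label{eq-calls}
2D_k\big(\tau_k\alpha+\sqrt{\tau_k}\big)+2\eps_k\sum_{k'}\tau_{k'}D_{k'}.
\end{equation}
\end{thm}

\begin{proof}
Let $\pi_t$ be the density of $\mathcal N(\theta(t),I)$. Fix $t$ and $k$ with $g_k\neq0$, and set $\mu=\langle\theta(t),e_k\rangle$. On a line parallel to $e_k$, with coordinate $x=\langle z,e_k\rangle$, the density $\pi_t$ is proportional to $\varphi(x)=e^{-(x-\mu)^2/2}$. Accepted jumps of type $k$ leave the point $x$ at rate $\|h_k\||g_k|\kappa^-(x)$, and they are stopped at rate $\kappa^+$ per unit length, where
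\[
\kappa^-(x)=\lambda_k+x_-,\qquad\kappa^+(x)=\lambda_k+x_+-\mu\geqslant0.
\]
Indeed, the stopping rates of the clocks indexed by $k'$ add up to $\lambda_k-\mu$. A jump that starts at $x$ passes over $x'>x$ with probability $S(x,x')=\exp(-\int_x^{x'}\kappa^+)$. Since
\begin{equation}\label{eq-key}
\kappa^+(x)-\kappa^-(x)=x-\mu,
\end{equation}
we have $\partial_x[\varphi(x)S(x,x')]=\varphi(x)\kappa^-(x)S(x,x')$. Integrating, and using $S\leqslant1$ at $-\infty$,
\begin{equation}\label{eq-flux}
\int_{-\infty}^{x'}\varphi(x)\kappa^-(x)S(x,x')\,\dd x=\varphi(x').
\end{equation}
Thus, if the current law is $\pi_t$, jumps of type $k$ arrive at $z$ with intensity $\|h_k\||g_k|\kappa^+\pi_t(z)$, while they leave $z$ with intensity $\|h_k\||g_k|\kappa^-\pi_t(z)$. By \eqref{eq-key}, the difference is $\langle h_k\otimes g_k,z-\theta(t)\rangle\pi_t(z)$. The sum of these differences over $k$ is $\partial_t\pi_t(z)$. In other words,
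\[
\partial_t\pi_t=-\Lambda\pi_t+\mathcal K_t\pi_t,
\]
where $\Lambda(z)$ is the total rate of accepted jumps and $\mathcal K_t$ is the positive operator that gives the intensity of arrivals. In integral form,
\[
\pi_t=e^{-t\Lambda}\pi_0+\int_0^te^{-(t-t')\Lambda}\mathcal K_{t'}\pi_{t'}\,\dd t'.
\]

Let $P_t^j$ be the law of $Z(t)$ restricted to the event that exactly $j$ jumps have been accepted by time $t$. Then
\[
P_t^0=e^{-t\Lambda}\pi_0,\qquad P_t^{j+1}=\int_0^te^{-(t-t')\Lambda}\mathcal K_{t'}P_{t'}^j\,\dd t'.
\]
By induction, $P_t^0+\dots+P_t^j\leqslant\pi_t$ for every $j$. The mean number of accepted jumps is therefore at most $\int_0^1\!\int\Lambda\pi_t\,\dd z\,\dd t$, which is finite because $\Lambda$ grows at most linearly. The proposal rates are finite and constant between accepted jumps, so the step terminates. It follows that $\sum_jP_t^j$ is a probability measure dominated by $\pi_t$, hence equal to $\pi_t$.

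It remains to count the calls. By \eqref{eq-gram}, the mean of $Z^{(k)}(t)$ has norm at most $\lambda_k$, so that $\E|Z^{(k)}(t)|\leqslant\lambda_k+\sqrt3$. As $\|h_k\|^2\leqslant\tau_k$, the mean number of proposals of type $k$ is at most $D_k(2\tau_k\alpha+2\sqrt{\tau_k})$. Next, integrating \eqref{eq-flux} over $x'$, over the lines and over $t$ shows that the mean total length of the jumps of type $k'$ is $\|h_{k'}\||g_{k'}|$. Along these jumps, $k$ is called at rate $2\lambda_{k',k}$ per unit length. This accounts for at most $2\tau_{k'}\eps_kD_{k'}$ calls on average, and \eqref{eq-calls} follows.
\end{proof}

\subsection{The integrator}

For each force we keep a \emph{stored value} $\bar b_{k,n}$, which may be zero, and we let the hidden variable take care of the residual
\[
u_{k,n}=b_k(q_n)-\bar b_{k,n}.
\]
The stored value must be $\mathcal H_n$-measurable. In particular, it may not be updated from the random calls made in step (J). We also need $\mathcal H_{n+1}$-measurable bounds $\eps_{k,n}>0$ and $D_{k,n}$, known without calling the force, such that
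\begin{equation}\label{eq-bounds}
|u_{k,n}|\leqslant\eps_{k,n},\qquad|u_{k,n+1}|\leqslant\eps_{k,n},\qquad|u_{k,n+1}-\rho_ku_{k,n}|\leqslant D_{k,n}.
\end{equation}

To initialize, evaluate the slow forces at $q_0$ and draw $Z\sim\mathcal N(\sum_kh_k\otimes u_{k,0},I)$ for each atom. Then repeat the following for $n=0,1,\dots$
\begin{itemize}
\item[(R)] For each atom, compute $(\xi,Z')$ from $Z$.
\item[(O)] For each atom, set $X_n=\xi+\sqrt\delta\sum_k\bar b_{k,n}$ and $p\leftarrow cp+sX_n$.
\item[(F)] Perform the steps A, B, B, A with the fast forces, which gives $q_{n+1}$. Update the stored values and the bounds.
\item[(J)] For each atom, apply the jump step to $Z'$, with $u_k^-=\rho_ku_{k,n}$, $u_k^+=u_{k,n+1}$ and the bounds \eqref{eq-bounds}. The result is the new $Z$.
\end{itemize}
All random draws are fresh and independent between atoms, so that (R), (O) and (J) can be run in parallel.

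\begin{thm}\label{thm-exact}
For any time-step, fast forces and initial condition, and for any times $\tau_k$, stored values and bounds as above, the trajectory of the integrator has the same law as that of the reference scheme. Given $\mathcal H_{n+1}$, the mean number of calls to $k$ at step $n$ is bounded by \eqref{eq-calls}, with the bounds $\eps_{k,n}$, $D_{k,n}$ and with $\alpha=\sum_k\eps_{k,n}$.
\end{thm}

\begin{proof}
We prove by induction that, at the beginning of step $n$ and conditionally on $\mathcal H_n$, the hidden variables of the atoms are independent, with laws $\mathcal N(\sum_kh_k\otimes u_{k,n},I)$. This holds for $n=0$.

Assume it for $n$. By \eqref{eq-rot}, conditionally on $\mathcal H_n$, the $2N$ variables $\xi_i,Z_i'$ are independent, and $X_{i,n}$ is Gaussian with identity covariance and mean
\[
\sqrt\delta\sum_k(u_{i,k,n}+\bar b_{i,k,n})=\sqrt\delta\sum_kb_{i,k}(q_n).
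\]
This is \eqref{eq-ref}. Since the stored values are $\mathcal H_n$-measurable, $\mathcal H_{n+1}$ is generated by $\mathcal H_n$ and the $\xi_i$. Conditioning on $\mathcal H_{n+1}$ therefore does not change the joint law of the $Z_i'$. They are still independent, with laws $\mathcal N(\sum_kh_k\otimes\rho_ku_{k,n},I)$. The vectors $u_k^\pm$ and the bounds are $\mathcal H_{n+1}$-measurable, so Theorem~\ref{thm-jump} applies conditionally to each atom. It gives the induction hypothesis for $n+1$, together with the bound on the calls. Finally, \eqref{eq-ref} for all $n$ determines the law of the trajectory.
\end{proof}

\subsection{Interpretations}

One can think of the future noise of the thermostat as having been drawn in advance, with $Z$ its projection on the profiles $h_k$. This noise is biased as if each residual force were going to fade away on the time scale $\tau_k$. As the atoms move, the jumps edit the part of the noise that has not been used yet. The effect of a jump is thus spread over a time $\tau_k$, and the law of the trajectory carries no trace of it.

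Since Theorem~\ref{thm-exact} is an identity in law, every property of the reference scheme is inherited: invariant measures, ergodicity, correlation functions, diffusion coefficients and transition rates. In particular, evaluating the slow forces rarely creates no resonance. The only remaining error is the discretization error of the reference scheme.

\section{Optimal time-steps}

\subsection{Decomposition of the forces}

Fix a duration $T$, a multiple of $\delta$. We assume that the slow forces of the atom under consideration satisfy
\begin{equation}\label{eq-hyp}
|b_k|\leqslant a_k,\qquad|b_k(q_{n+1})-b_k(q_n)|\leqslant d_{k,n},\qquad\E\sum_{n<T/\delta}d_{k,n}\leqslant\ell_kT,
\end{equation}
with $a_k,\ell_k>0$. Here $d_{k,n}$ is a known function of $q_n$ and $q_{n+1}$, and the expectation refers to the reference scheme.

For instance, consider a pair force between atoms $i$ and $j$, with Lipschitz constant $\mathsf L$ in the relative position. We can take for $d_{k,n}$ the sum of the two displacements multiplied by $\mathsf L/\sigma$. Then $\ell_k=\mathsf L(V_i+V_j)/\sigma$, where $V_i$ and $V_j$ are the mean speeds. The fast forces enter only through these speeds. At equilibrium and up to the discretization error, $V_i=\sqrt{8/(\pi\beta m_i)}$, however stiff the fast forces are.

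From now on, $\alpha$, $\eps_k$ and $r_k$ are given by \eqref{eq-alpha} and \eqref{eq-R}. The solution $\alpha$ exists and is unique because $\sum_k\min(a_k,\sqrt{\ell_k/\alpha})$ is a positive, continuous and non-increasing function of $\alpha$. We call a force \emph{weak} if $\eps_k=a_k$, and \emph{strong} otherwise.

\subsection{The algorithm}

For a weak force, the stored value is zero. For a strong force, it is initially $b_k(q_0)$. We then accumulate the $d_{k,n}$. As soon as their sum exceeds $\eps_k$, we \emph{refresh} the force, that is, we store its value at the new configuration and reset the sum to zero. In both cases, $|u_{k,n}|\leqslant\eps_k$ for all $n$, and we take $\eps_{k,n}=\eps_k$.

Let $\tau_k$ be the smallest of the numbers $\delta,2\delta,4\delta,\dots$ that is at least $\eps_k/\ell_k$. The number of hidden velocities is then $J\leqslant1+\log_2(\max_k\tau_k/\delta)$. Set
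\[
D_{k,n}=\begin{cases}\eps_k&\text{if $\tau_k=\delta$, or if $k$ is refreshed at $q_{n+1}$,}\\ d_{k,n}+\delta\eps_k/\tau_k&\text{otherwise.}\end{cases}
\]
Condition \eqref{eq-bounds} holds. In the first case $\rho_k=0$ or $u_{k,n+1}=0$, and in the second we write $u_{k,n+1}-\rho_ku_{k,n}=(u_{k,n+1}-u_{k,n})+(\delta/\tau_k)u_{k,n}$.

\begin{thm}\label{thm-cost}
Under \eqref{eq-hyp}, for every $\delta>0$, this algorithm produces trajectories with the reference law. The mean number of evaluations of the $k^{th}$ force up to time $T$ is at most $1+41r_kT$.
\end{thm}

\begin{proof}
The law is given by Theorem~\ref{thm-exact}, so \eqref{eq-hyp} also holds for the trajectories of the algorithm. The number of refreshments of a strong force is at most $\sum_nd_{k,n}/\eps_k$. Its mean is thus at most $\ell_kT/\eps_k=\alpha\eps_kT$.

We claim that
\[
\E\sum_{n<T/\delta}D_{k,n}\leqslant\frac{5\eps_kT}{\tau_k}.
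\]
This is clear if $\tau_k=\delta$. Otherwise $\ell_k<2\eps_k/\tau_k$, and the bound on the refreshments gives $\sum_nD_{k,n}\leqslant2\sum_nd_{k,n}+\eps_kT/\tau_k$, which proves the claim.

Summing \eqref{eq-calls} over $n$ and using $\tau_k\geqslant\eps_k/\ell_k$, the mean number of calls to $k$ is at most
\[
\frac{10\eps_kT}{\tau_k}\big(\tau_k\alpha+\sqrt{\tau_k}\big)+10\eps_k\alpha T\leqslant\big(20\alpha\eps_k+10\sqrt{\eps_k\ell_k}\big)T.
\]
A call needs two evaluations, at $q_n$ and $q_{n+1}$. Adding the refreshments and the initial evaluation concludes.
\end{proof}

\subsection{Computational gain}

For a single slow force, $\alpha=\min(a,\ell^{1/3})$ and $R\leqslant2\ell^{2/3}$. With a Lipschitz constant $\mathsf L$ and a mean speed $V$, the mean time between evaluations is therefore at least of order
\[
\Big(\frac{\gamma}{\beta\mathsf L^2V^2}\Big)^{1/3}.
\]
This replaces the resonance limit, and the fastest period of the system does not appear in it. The scaling agrees with the window length of Ref.~\onlinecite{CCRZ} in a fixed dimension. Here it holds for each atom, whatever $N$.

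For many forces, suppose that $\ell_k=\omega a_k$ and $a_k=\|F_k\|_\infty/\sigma$. Using $\eps_k\leqslant a_k$, we get
\[
R\leqslant\frac{\lambda_B^2}{2\gamma/m}+\lambda_B\sqrt{\frac{\omega}{2\gamma/m}},\qquad\lambda_B=\sqrt{\frac\beta m}\sum_k\|F_k\|_\infty.
\]
Up to a numerical factor, $\lambda_B$ is the rate at which BOUNCE proposes jumps for this atom. As for BOUNCE, the cost depends on the total amplitude of the slow forces and not on their number.

Our theorems count force evaluations. To keep the remaining work small, one can take $d_{k,n}$ proportional to the largest displacement of an atom during the step, as is done for neighbour lists. The mean speed is then replaced by the mean of the largest speed. In return, the rates in (J) can be read from precomputed tables and the refreshments can be scheduled along a single counter, so that no loop over all forces is needed at each step.

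\section{Assessment of optimality: a lower bound for all algorithms}

Consider one atom in $\R^3$ with conservative slow forces $b_k=\nabla U_k$. Fix positive numbers $a_k$, $L_k$ and $V$. A family of smooth potentials is \emph{admissible} if $|\nabla U_k|\leqslant a_k$ and $\|\nabla^2U_k\|\leqslant L_k$ for all $k$. Set $\ell_k=L_kV$, and define $\alpha$, $\eps_k$ and $R$ by \eqref{eq-alpha} and \eqref{eq-R}.

An \emph{algorithm} knows everything except the $U_k$. It may be randomized and adaptive, and it need not proceed in chronological order. A \emph{query} consists of an index $k$ and any point of $\R^3$, and returns $U_k$ and all its derivatives at this point.

Let $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ be the canonical basis and $t_n=(n+1/2)\delta$. We say that the system is \emph{ballistic} up to time $T$ if, for all admissible potentials, the reference scheme satisfies
\begin{equation}\label{eq-ball}
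T\Big(\sum_kL_k\Big)^2\max_{n<T/\delta}\E|q_n-t_nV\mathbf e_1|^2\leqslant\frac1{400}.
\end{equation}
This holds at any friction for an atom pulled at speed $V$ by a constraint. It also holds at low friction for an atom without fast forces, started from the origin with velocity $V\mathbf e_1$, where $V$ may be the thermal speed. Indeed, its velocity obeys $v_{n+1}=cv_n+(s/m)X_n$ with $s\leqslant\sigma\sqrt\delta$, so that for $n\leqslant T/\delta$
\[
\big(\E|v_n-V\mathbf e_1|^2\big)^{1/2}\leqslant\frac{\gamma TV}{m}+\frac\sigma m\Big(\sqrt{3T}+T\sum_ka_k\Big).
\]
The right-hand side vanishes as $\gamma\to0$ when $m$, $\beta$, $T$ and the normalized bounds are fixed. In these two examples the mean speed is $V$, exactly or in the limit, so Theorem~\ref{thm-cost} gives a cost of order $RT$ for large $T$.

\begin{thm}\label{thm-lower}
There is a universal constant $c_*>0$ with the following property. For all $K$, $(a_k)$, $(L_k)$ and $V$, there exist $\delta_0,T_0>0$ such that the following holds whenever $\delta\leqslant\delta_0$, $T\geqslant T_0$ and the system is ballistic up to time $T$. Suppose that, for every admissible family, an algorithm outputs a trajectory on $[0,T]$ whose law is within total variation distance $1/8$ of the reference law. Then, for some admissible family, it makes at least $c_*RT$ queries on average.
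\end{thm}

\begin{proof}
In this proof $\tau_k=\eps_k/\ell_k$ and $n_k=\lfloor T/\tau_k\rfloor$. Take $\delta_0=\min_k\tau_k/4$ and $T_0\geqslant\max_k\tau_k$, so that $n_k\geqslant T/(2\tau_k)$. We will increase $T_0$ twice below. By \eqref{eq-alpha},
\begin{equation}\label{eq-small}
\eps_k\tau_k\leqslant1/\alpha,\qquad\eps_k^2\tau_k\leqslant1.
\end{equation}

\emph{The potentials.} Let $\chi:\R^3\to[0,1]$ be smooth, equal to $1$ on the ball of radius $1/4$ and compactly supported in the open ball of radius $1/2$. Set $\psi(x)=c_0\chi(x)\,x\cdot\mathbf e_2$, where the universal constant $c_0\in(0,1]$ is such that $|\nabla\psi|\leqslant1$ and $\|\nabla^2\psi\|\leqslant1$. For signs $s_{k,j}\in\{-1,1\}$, define
\[
U_k(x)=\eps_kV\tau_k\sum_{j=1}^{n_k}s_{k,j}\,\psi\Big(\frac{x}{V\tau_k}-\big(j-\tfrac12\big)\mathbf e_1\Big).
\]
The terms have disjoint supports. Hence the family is admissible, and a query depends on at most one sign. We may assume that the query reveals this sign. The \emph{transcript} consists of the random choices of the algorithm and of the signs revealed to it.

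Call \emph{ideal} the law under which the $X_n$ are independent, with laws $\mathcal N(\sqrt\delta\sum_kb_k(t_nV\mathbf e_1),I_3)$. By the chain rule and \eqref{eq-ball}, the relative entropy of the reference law with respect to the ideal one is
\[
\frac\delta2\sum_{n<T/\delta}\E\Big|\sum_k\big(b_k(q_n)-b_k(t_nV\mathbf e_1)\big)\Big|^2\leqslant\frac1{800}.
\]
By Pinsker's inequality, their total variation distance is at most $1/40$. Let $Y=(X_n\cdot\mathbf e_2)_{n<T/\delta}$, which is a function of the trajectory. For each choice of signs, the law of the vector $Y$ produced by the algorithm is within distance $1/8+1/40=3/20$ of its ideal law. The latter is
\[
\mathcal N\Big(\sum_{k,j}s_{k,j}\phi_{k,j},I\Big),\qquad\phi_{k,j}(n)=\sqrt\delta\,\eps_kc_0\,\chi\Big(\big(t_n/\tau_k-j+\tfrac12\big)\mathbf e_1\Big).
\]
The interval $[(j-1)\tau_k,j\tau_k]$ contains at most $2\tau_k/\delta$ of the times $t_n$, and its middle half contains at least $\tau_k/(4\delta)$ of them. Setting $w_{k,j}=\sqrt\delta\sum_n\phi_{k,j}(n)$, we deduce
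\begin{equation}\label{eq-w}
\frac{c_0}4\eps_k\tau_k\leqslant w_{k,j}\leqslant2\eps_k\tau_k,\qquad\|\phi_{k,j}\|\geqslant\frac{c_0}2\eps_k\sqrt{\tau_k}.
\end{equation}

\emph{The term $\alpha^2$.} Let $W=\sum_{k,j}w_{k,j}$. By \eqref{eq-small} and \eqref{eq-w},
\[
c_0\alpha T/8\leqslant W\leqslant2\alpha T,\qquad\sum_{k,j}w_{k,j}^2\leqslant2W/\alpha\leqslant4T.
\]
Set $\mu=10\sqrt T/W\leqslant80/(c_0\alpha\sqrt T)$, and take $T_0$ large enough that $\mu\leqslant1/2$. Under $\mathbb P_+$ (resp.\ $\mathbb P_-$), draw the signs independently with mean $\mu$ (resp.\ $-\mu$). For the ideal law, $\sqrt\delta\sum_nY_n$ then has mean $\pm10\sqrt T$ and variance at most $5T$. By Chebyshev's inequality, its sign identifies $\mathbb P_+$ or $\mathbb P_-$ with error probability at most $1/20$. For the output of the algorithm, the error probability is at most $1/20+3/20=1/5$.

The two laws of the transcript are therefore at total variation distance at least $3/5$, and their relative entropy is at least $18/25$. On the other hand, each newly revealed sign contributes $\mu\log\frac{1+\mu}{1-\mu}\leqslant3\mu^2$ to this entropy. If $Q$ is the number of queries, the chain rule gives $3\mu^2\E_+Q\geqslant18/25$. Thus
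\begin{equation}\label{eq-low1}
\E_+Q\geqslant\frac6{25}\Big(\frac{c_0}{80}\Big)^2\alpha^2T.
\end{equation}

\emph{The terms $\sqrt{\eps_k\ell_k}$.} Now draw all the signs independently and uniformly. Fix $k$, let $Q_k$ be the number of queries to $U_k$, and set
\[
Y_j'=\Big\langle Y-\sum_{k'\neq k}\sum_{j'}s_{k',j'}\phi_{k',j'},\ \frac{\phi_{k,j}}{\|\phi_{k,j}\|}\Big\rangle,\qquad\Sigma=\sum_{j=1}^{n_k}s_{k,j}\,\mathrm{sign}(Y_j').
\]
The vectors $(\phi_{k,j})_j$ have disjoint supports. For the ideal law, $Y_j'=s_{k,j}\|\phi_{k,j}\|+G_j$, where the $G_j$ are independent standard Gaussian variables. The terms of $\Sigma$ are then independent, and by \eqref{eq-small} and \eqref{eq-w} their means are
\[
\mathbb P\big(|G_j|\leqslant\|\phi_{k,j}\|\big)\geqslant c_0\eps_k\sqrt{\tau_k}/3.
\]
Let $M=c_0\eps_k\sqrt{\tau_k}\,n_k/12$, and take $T_0$ large enough that $M^2\geqslant5n_k$ for each $k$. For the ideal law, $\Sigma$ has mean at least $4M$ and variance at most $n_k$, so $\Sigma>2M$ with probability at least $19/20$. For the output of the algorithm, this probability is at least $4/5$.

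Condition on the transcript and on the signs of the other potentials. This fixes the $Y_j'$, while the unrevealed signs $s_{k,j}$ remain independent and uniform. Their contribution to $\Sigma$ is thus centered with variance at most $n_k$, and it exceeds $M$ with probability at most $1/5$. The revealed signs contribute at most $Q_k$. Hence $Q_k\geqslant M$ with probability at least $3/5$, and
\begin{equation}\label{eq-low2}
\E Q_k\geqslant\frac{3M}5\geqslant\frac{c_0}{40}\sqrt{\eps_k\ell_k}\,T.
\end{equation}

The distribution of the signs in \eqref{eq-low2} does not depend on $k$, so these bounds can be summed. One of $\alpha^2$ and $\sum_k\sqrt{\eps_k\ell_k}$ is at least $R/2$. By \eqref{eq-low1} or \eqref{eq-low2}, the mean number of queries is at least $c_*RT$ for a random admissible family, hence for at least one such family.
\end{proof}

For $N$ such atoms, each with its own forces, the lower bounds add up. Indeed, draw the potentials of the different atoms independently as in the proof, and regard those of the other atoms as part of the randomness of the algorithm.

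\section{Periodic boundary conditions: the reciprocal forces}

Theorem~\ref{thm-lower} concerns forces that can only be evaluated one at a time. The reciprocal part of the Ewald sum has more structure. It is a sum of pair forces, but a single \emph{global evaluation} by Fourier methods gives the total force on every atom. The integrator can exploit this, since step (O) only needs the sum of the stored values.

Measure lengths in units of the Ewald splitting length. Assume that the slow forces are $b_{i,j}(q)=f_{i,j}(q_i-q_j)$, $j\neq i$, with
\begin{equation}\label{eq-ewald}
\|\nabla f_{i,j}(x)\|\leqslant L(1+|x|)^{-3},
\end{equation}
where $|x|$ is the distance to the origin on the torus. This is the decay of the Hessian of the smoothed periodic Coulomb potential. We assume that a global evaluation returns all the sums $\sum_jb_{i,j}$ exactly, and that each $f_{i,j}$ can also be evaluated alone.

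Let $\Delta_n$ be the largest displacement of an atom between $q_n$ and $q_{n+1}$. Suppose that $\E\sum_{n<T/\delta}\Delta_n\leqslant V_*T$, with $\delta V_*\leqslant1$. We make a global evaluation at $q_0$, and a new one whenever the sum of the $\Delta_n$ since the previous one exceeds $1/4$. The stored values are $b_{i,j}(\bar q)$, where $\bar q$ is the configuration of the last global evaluation. They are not kept individually, but recomputed at each call. Write $\bar r_{i,j}=|\bar q_i-\bar q_j|$, and take all the times $\tau_k$ equal to $\tau=1/V_*$. Each atom then has a single hidden velocity.

\begin{thm}
There are bounds \eqref{eq-bounds} for which this algorithm produces trajectories with the reference law, and makes at most $1+4V_*T$ global evaluations on average. For every $\Gamma>0$, consider the steps at which $\max_i\sum_j(1+\bar r_{i,j})^{-3}\leqslant\Gamma$. The mean number of pair evaluations per atom during these steps is at most
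\[
C\big(L^2\Gamma^2+L\Gamma\sqrt{V_*}\big)T,
\]
where $C$ is a universal constant.
\end{thm}

\begin{proof}
There are at most $4\sum_n\Delta_n$ global evaluations after the first. Between two of them, $q_i-q_j$ stays in the ball of radius $1/2$ around $\bar q_i-\bar q_j$. Set $\eps_{i,j,n}=4L(1+\bar r_{i,j})^{-3}$, with $\bar q$ as it stands at the beginning of step $n$. By \eqref{eq-ewald}, $f_{i,j}$ is $2\eps_{i,j,n}$-Lipschitz on this ball. Hence \eqref{eq-bounds} holds with $D_{i,j,n}=w_n\eps_{i,j,n}$, where $w_n=1$ if a global evaluation is made at $q_{n+1}$, and $w_n=4\Delta_n+\delta/\tau$ otherwise. Theorem~\ref{thm-exact} gives the law, and $\E\sum_nw_n\leqslant9V_*T$.

At the steps considered, $\sum_j\eps_{i,j,n}\leqslant4L\Gamma$. Summing \eqref{eq-calls} over $j$, the conditional mean number of calls for atom $i$ at such a step is at most $w_n\big(4\tau(4L\Gamma)^2+2\sqrt\tau\,(4L\Gamma)\big)$. A call needs at most three pair evaluations, at $q_n$, $q_{n+1}$ and $\bar q$. Summing over $n$ concludes.
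\end{proof}

Suppose that the box has volume of order $N$, that the number of atoms per unit cube stays bounded and that the speeds have uniformly Gaussian tails. Then $\Gamma=O(\log N)$ and $V_*=O(\sqrt{\log N})$. Per unit time, $O(\sqrt{\log N})$ global evaluations and $O(\log^2N)$ pair evaluations per atom thus reproduce the scheme that computes the reciprocal forces at every step, however small $\delta$ is. These assumptions affect only the cost, not the exactness.

\section*{Conclusion and perspectives}

At positive friction, evaluating slow forces rarely need not introduce any error. Jumps acting on hidden velocities reproduce the law of the single-timestep Langevin trajectory, with a mean time-step at least of order $1/r_k$ for the $k^{th}$ force. Given only amplitudes and Lipschitz constants, no algorithm can lower the total number of evaluations by more than a universal factor.

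The results have limits. The rate $R$ diverges as the friction vanishes, so they say nothing about microcanonical dynamics. The lower bound is a worst-case statement in the ballistic regime, and additional structure, such as fast summation, can reduce the cost. We have counted all individual evaluations equally, and the optimal rates for forces with unequal costs remain to be found. Finally, the constants have not been optimized and we report no numerical experiments. The gain in wall-clock time will have to be measured in an MD code.

\end{document}
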